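# How many units does a repeatable experiment need?

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Do models and response mixtures
3. Repeatable experiments with finitely many units
4. Lower bounds from rare consequences
5. Lower bounds from weak correlations

References; Appendix

## 1 Introduction

Causal inference from repeated trials usually starts from an unknown response function, which turns the decision made for a unit into a distribution over its consequences. Units are assumed to respond independently once this function is given. Johnston (2021, Theorem 4.6) derived that assumption from a symmetry called *causal contractibility*: collections of units that receive matching decisions have the same joint law of consequences.

The derivation requires infinitely many units. For a finite population the conclusion can fail, and we would like to know by how much. Suppose the symmetry holds on $n$ units, there are $m$ decisions and $q$ consequences, and we intend to act on $k$ units. We show that the worst-case error of the best response-function model, in squared Hellinger distance, has order

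$$\min\left\{1,\ \frac{k^2m}{n},\ \frac{k^2m^2q}{n^2}\right\},$$

with constants independent of all four parameters. The symmetry therefore justifies a response function exactly when

$$n\gg mk\min\{k,\sqrt q\}.$$

We also determine the error in total variation. Here our bounds match up to a constant when $q\ge n/m$, which includes unrestricted consequences, and up to a power of $\log(2m)$ otherwise. Johnston's theorem follows on letting $n\to\infty$.

The closest earlier result is the finite de Finetti theorem of Christandl and Toner (2009). We reduce its dependence on $q$ from $q^m$ to $\sqrt q$ for adaptive decision rules, and we prove that its other bound, of order $k^2m/n$, is optimal. Our main contribution is the lower bounds. They show that the population must grow linearly in the number of *available* decisions, even if each experiment uses at most two of them.

## 2 Do models and response mixtures

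### 2.1 Section outline

We first define finite causally contractible models and the error made in representing them by response functions. We then collect the probability facts used later. Throughout, $c,C>0$ are absolute constants that may change between occurrences, and constants in $O(\cdot)$ and $\asymp$ are absolute.

### 2.2 Finite do models

Let $D$ be a finite set of decisions and $Y$ a standard Borel space of consequences. Write $\Delta(Y)$ for the probability measures on $Y$.

**Definition 2.1** (Do model). An *$n$-unit do model* is a family of laws $\mathbb P_{\mathbf d}\in\Delta(Y^n)$ for $(\mathsf Y_1,\dots,\mathsf Y_n)$, indexed by $\mathbf d\in D^n$.

**Definition 2.2** (Causal contractibility). The model is *causally contractible* if, for any two equally long tuples $S,T$, each consisting of distinct indices,

$$\mathbf d_S=\mathbf d'_T\quad\Longrightarrow\quad \mathbb P_{\mathbf d}^{\mathsf Y_S}=\mathbb P_{\mathbf d'}^{\mathsf Y_T}.$$

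The tuples need not be increasing. For infinite models this makes no difference (Johnston, 2021, Theorem 4.5). For finite models it builds in commutativity of exchange. In physics these models are called symmetric no-signalling boxes. For $\mathbf d\in D^k$ with $k\le n$, we also write $\mathbb P_{\mathbf d}$ for the law of the first $k$ consequences, which is well defined.

**Definition 2.3** (Response mixture). A *response function* is an element $K=(K_d)_{d\in D}$ of $\Delta(Y)^D$. A probability measure $\mu$ on response functions defines the *response mixture*

$$\mathbb Q^\mu_{\mathbf d}=\int\bigotimes_i K_{d_i}\ \mu(dK).$$

**Definition 2.4** (Decision rule). A *decision rule* $\alpha$ of horizon $k$ consists of Markov kernels $\alpha_i$ from $(D\times Y)^{i-1}$ to $D$, for $i\le k$. The law of the resulting transcript is

$$\mathbb P_\alpha(\mathbf d,d\mathbf y)=\prod_{i\le k}\alpha_i(d_i\mid d_{<i},y_{<i})\ \mathbb P_{\mathbf d}(d\mathbf y).\tag{1}$$

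We use total variation $\mathrm{TV}$, relative entropy $\mathrm{KL}$, and squared Hellinger distance $\mathrm{He}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 2.5** (Representation error). If $\mathrm{div}$ is one of these three divergences, put

$$\varepsilon_{\mathrm{div}}(n,k,m,q)=\sup_{\mathbb P}\ \inf_\mu\ \sup_\alpha\ \mathrm{div}(\mathbb P_\alpha,\mathbb Q^\mu_\alpha).$$

Here $\alpha$ has horizon $k$, and $\mathbb P$ ranges over causally contractible $n$-unit models with $|D|\le m$ and $|Y|\le q$. The value $q=\infty$ allows every standard Borel $Y$.

A single $\mu$ must serve all decision rules, since the model is to be used for comparing them. The error is nonincreasing in $n$ and nondecreasing in $m$.

### 2.3 Standard probability facts

For probability measures $P,Q$ and an event $E$,

$$\mathrm{He}^2\le 2\,\mathrm{TV},\qquad \mathrm{He}^2\le\mathrm{KL},\qquad \big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le \mathrm{He}.\tag{2}$$

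If $Z\ge0$ has mean $z$ and $\mathbb EZ^2\le z+z^2$, the Paley–Zygmund inequality gives

$$\Pr(Z>0)\ge\frac z{1+z},\qquad \Pr(Z>z/2)\ge\frac{\min\{1,z\}}8.\tag{3}$$

Multinomial counts $(N_j)$ are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative nondecreasing functions $f_j$,

$$\mathbb E\prod_j f_j(N_j)\le\prod_j\mathbb Ef_j(N_j).\tag{4}$$

**Lemma 2.6** (Collisions). *Take two independent i.i.d. samples and a finite set of symbols. Let $A,A'$ be the sets of these symbols seen in the two samples, and put $\pi_j=\Pr(j\in A)$ and $\pi'_j=\Pr(j\in A')$. Then $Z=|A\cap A'|$ has mean $z=\langle\pi,\pi'\rangle$, satisfies (3), and obeys $z-z^2\le\Pr(Z>0)\le z$.*

*Proof.* By (4), $\mathbb EZ(Z-1)\le z^2$. Also $0\le Z-\mathbf 1[Z>0]\le Z(Z-1)$. □

For matrices we write $\langle W,G\rangle=\sum W_{dd'}G_{dd'}$ and $|W|_1=\sum|W_{dd'}|$. Unmarked norms are Euclidean or operator norms.

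## 3 Repeatable experiments with finitely many units

### 3.1 Representations of finite contractible models

Put

$$h=\min\left\{1,\frac{k^2m}n,\frac{k^2m^2q}{n^2}\right\},\qquad t=\min\left\{1,\frac{k^2m}n,\frac{km\sqrt q}n\right\}.$$

**Theorem 3.1** (Sharp finite representation). *For all $2\le k\le n$, $m\ge1$ and $2\le q\le\infty$,*

$$c\,h\le\varepsilon_{\mathrm{He}^2}(n,k,m,q)\le C\,h,\tag{5}$$

$$c\max\left\{h,\frac{t}{\log^{12}(2m)}\right\}\le\varepsilon_{\mathrm{TV}}(n,k,m,q)\le C\,t.\tag{6}$$

*If $h\le1/2$, then also $\varepsilon_{\mathrm{KL}}\asymp h$. The lower bounds remain true when decision rules are restricted to fixed sequences containing at most two distinct decisions.*

The upper bounds are proved in Section 3.3. Section 4 proves the lower bound in (5), which by (2) gives the lower bounds of order $h$ for $\mathrm{TV}$ and $\mathrm{KL}$. Section 5 proves the remaining lower bound in (6).

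**Corollary 3.2** (Population threshold). *Along any sequence of parameters, $\varepsilon_{\mathrm{TV}}\to0$ if and only if $mk\min\{k,\sqrt q\}/n\to0$. If $q\ge n/m$, then $\varepsilon_{\mathrm{TV}}\asymp\min\{1,k^2m/n\}$.*

*Proof.* We have $t^2\le h\le t$. When $q\ge n/m$, both $h$ and $t$ equal $\min\{1,k^2m/n\}$. □

**Corollary 3.3** (Infinite representation). *A do model with infinitely many units, countable $D$ and standard Borel $Y$ is causally contractible if and only if it is a response mixture.*

*Proof.* If: this is immediate from Definition 2.3.

Only if: give $Y$ a compact metrisable topology generating its $\sigma$-algebra. Then $\Delta(Y)^D$ is compact and metrisable. Apply (6) to the first $j$ decisions, with $k=j$ and $n=j^4$. Extend the response functions to the other decisions by a fixed law, and take a weak limit point $\mu$ of the mixing measures. The laws $\mathbb P_{\mathbf d}$ and $\mathbb Q^\mu_{\mathbf d}$ agree on finite products of continuous functions of single coordinates, so they are equal. □

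### 3.2 Results similar to Theorem 3.1

Corollary 3.3 is the theorem of Johnston (2021). Johnston, Ong and Williamson (2025) study the resulting models further, and Barrett and Leifer (2009) prove an infinite de Finetti theorem for no-signalling systems.

For $m=1$, the classical finite bounds come from Diaconis and Freedman (1980) and from the sampling inequality of Stam (1978). Gavalakis, Johnson and Kontoyiannis (2024) survey and extend them.

For general $m$, Christandl and Toner (2009) prove the upper bound

$$\min\{2kmq^m/n,\ mk(k-1)/n\}.$$

In a footnote they announce a bound slightly larger than $km^2q/n$ for adaptive measurements. Their theorem uses a norm that allows more measurements than decision rules do. Our total variation lower bounds therefore apply to their norm. Our improved upper bound is claimed only for decision rules.

Brandão and Harrow (2017) obtain an error of order $k\sqrt{\log q/(n-k)}$, with no dependence on $m$. Their error is averaged over independent decisions whose distribution is fixed before the mixture is chosen. Theorem 3.1 shows that no bound independent of $m$ holds uniformly over designs. Zeiss et al. (2026) and Ye, Bergh and Datta (2026) give upper bounds in the more general settings of convex bodies and quantum channels.

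We leave one gap. When $m$ is large and $q$ is much smaller than $n/m$, the two sides of (6) can differ by a power of $\log m$, and we do not determine the correct power.

### 3.3 The table representation

The upper bound combines two known ideas. One is the table of consequences used by Christandl and Toner (2009) and Johnston (2021, Theorem 4.4). The other is Stam's $\chi^2$ estimate for sampling, which we put in martingale form to allow adaptive decisions.

**Lemma 3.4** (Upper bound). *Let $\mathbb P$ be as in Definition 2.5 and suppose $N=\lfloor n/m\rfloor\ge2k$. There is a measure $\mu$ such that, for every decision rule of horizon $k$,*

$$\mathrm{TV}(\mathbb P_\alpha,\mathbb Q^\mu_\alpha)\le\frac{k^2}{2N},\qquad \mathrm{KL}(\mathbb P_\alpha,\mathbb Q^\mu_\alpha)\le\frac{4k^2\min\{q,N\}}{N^2}.$$

*Proof.* Give each decision to $N$ units and arrange their consequences in a table with one row per decision. Let $K_d$ be the empirical distribution of row $d$, and let $\mu$ be the law of $K$.

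Now answer each decision $d$ by sampling without replacement from row $d$. For a fixed sequence $\mathbf d$, this selects distinct units that received the decisions $\mathbf d$. By contractibility the answers have law $\mathbb P_{\mathbf d}$. Since (1) is linear in the model, the same procedure reproduces every $\mathbb P_\alpha$. Sampling with replacement gives $\mathbb Q^\mu_\alpha$. By joint convexity of the divergences, we may fix the table.

The two procedures can be coupled until a position is drawn twice. This happens with probability at most $\binom k2/N$, which proves the first bound.

For the second, let $R_{i,d}$ be the empirical distribution of the unused entries of row $d$ after $i$ steps, and put $V_i=\sum_d\chi^2(R_{i,d}\|K_d)$. Suppose the next step uses a row $d$ with $M$ unused entries and current distribution $R$. Drawing $y$ changes $R$ by $(R-\delta_y)/(M-1)$, which has conditional mean zero. The conditional expected increase of $V_i$ is therefore

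$$\frac1{(M-1)^2}\sum_{y:K_d(y)>0}\frac{R(y)(1-R(y))}{K_d(y)}\le\frac{8\min\{q,N\}}{N^2},$$

because $M-1\ge N/2$ and $R\le2K_d$. By the chain rule and $\mathrm{KL}\le\chi^2$, the relative entropy of the transcripts is at most $\sum_{i<k}\mathbb EV_i$. This proves the second bound. □

Together with (2) and Pinsker's inequality, the lemma gives the upper bounds of Theorem 3.1 when $n\ge2km$. If $n<2km$, then $t\ge h>1/2$ and there is nothing to prove.

### 3.4 Designs used in the lower bounds

Put $\ell=\max\{1,\lfloor k/4\rfloor\}$, so that $k/7\le\ell\le k/2$. A *block* is a set of $\ell$ units.

The *two-block design $(d,d')$* gives $d$ to one block and $d'$ to a second, disjoint block. When $\ell\ge2$, we also use the *four-block design $d$*, which gives $d$ to four disjoint blocks, regarded as two pairs. All other units receive $d$ and are ignored.

Given a response function $K$, the two pairs are independent and identically distributed. The four-block design thus measures the *square* of the $K$-expectation of any two-block statistic.

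## 4 Lower bounds from rare consequences

We first construct a model on a constant multiple of $m$ units that violates a quadratic inequality obeyed by all response functions. We then scatter copies of it through a population of size $n$.

### 4.1 A model built from parity equations

The next lemma is the locally consistent parity construction of Grigoriev (2001) and Schoenebeck (2008). We include a proof of the form we need.

**Lemma 4.1** (Locally satisfiable equations). *Let $V$ be sufficiently large, $a=10^{-6}$ and $s=\lfloor aV/2\rfloor$. There are $8V$ equations $\prod_{v\in e}x_v=b_e$ in variables $x\in\{\pm1\}^V$, each involving five variables, such that:*

1. *Every assignment violates at least a quarter of the equations.*
2. *There are laws $\nu_U$ on $\{\pm1\}^U$, for $U\subset[V]$ with $|U|\le s$, that are consistent under marginalisation. Each $\nu_U$ satisfies almost surely every equation contained in $U$.*

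*Proof.* Choose the sets $e$ and signs $b_e$ independently and uniformly. By Hoeffding's inequality, (1) of the lemma fails with probability at most $2^Ve^{-V}$.

For a set $F$ of equations, let $\partial F$ be the set of variables occurring in an odd number of them. Suppose $|F|=f$ and expose its $5f$ variables one at a time. If fewer than $2f$ exposures repeat an earlier variable, then at least $f$ variables occur exactly once. Each exposure is a repeat with conditional probability at most $10f/V$. Hence the probability that $|\partial F|<|F|$ for some $F$ with $|F|\le aV$ is at most

$$\sum_{1\le f\le aV}\binom{8V}f2^{5f}(10f/V)^{2f}\le\sum_{f\ge1}(25600\,\mathrm e\,a)^f<\frac12 .$$

Fix a system for which neither failure occurs.

For $|U|\le s$, let $\mathcal G_U=\{F:|F|\le s,\ \partial F\subset U\}$. This is a group under symmetric difference. Indeed, $|F\triangle F'|\le 2s\le aV$ implies $|F\triangle F'|\le|\partial(F\triangle F')|\le s$. Give $\nu_U$ the following density with respect to the uniform law:

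$$\sum_{F\in\mathcal G_U}\ \prod_{e\in F}b_e\prod_{v\in\partial F}x_v .$$

For fixed $x$ the summand is a character of $\mathcal G_U$. The sum is therefore nonnegative, and it vanishes unless every summand equals $1$. In particular it vanishes if $x$ violates an equation contained in $U$. Its mean is $1$, since $\partial F\neq\emptyset$ for nonempty $F$. Averaging over the variables outside $U'\subset U$ leaves exactly the terms of $\mathcal G_{U'}$. □

**Lemma 4.2** (Base model). *There is an absolute $m_0$ such that the following holds for $m\ge m_0$. There is a causally contractible model with at most $m$ decisions, consequences $\{0,1\}$, and $n_0$ units, where $\max\{2,cm\}\le n_0\le m$. Writing $G_{dd'}=\mathbb P_{(d,d')}(1,1)$, there is a symmetric matrix $W$ with*

$$|W|_1=1,\qquad \langle W,G\rangle\le-10^{-6},\qquad p^\top Wp\ge0\ \text{ for all }p\in[0,\infty)^D .$$

*Proof.* Apply Lemma 4.1 with $V=\lfloor m/130\rfloor$ and put $n_0=\lfloor s/5\rfloor$. A decision is a guess of one of two kinds. It is either a value $(v,\epsilon)$ for a variable, or a satisfying assignment $(e,\omega)$ for an equation. There are $2V+16\cdot8V=130V$ decisions.

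Given $n_0$ decisions, let $U$ be the set of variables they mention and draw $x\sim\nu_U$. A unit has consequence $1$ exactly when its guess agrees with $x$. Consistency of the laws $\nu_U$ gives causal contractibility.

Define linear forms

$$s_v=p_{v,+}+p_{v,-},\qquad u=\frac1V\sum_vs_v,\qquad r_{e,v,\epsilon}=p_{v,\epsilon}-\sum_{\omega:\,\omega_v=\epsilon}p_{e,\omega},$$

and quadratic forms

$$B_e=\sum_{v\in e}\Big[(s_v-u)^2+p_{v,+}p_{v,-}+r_{e,v,+}^2+r_{e,v,-}^2\Big],\qquad B=\frac1{8V}\sum_eB_e-\frac{u^2}{676}.$$

Let $p\ge0$, and choose $x_v$ to maximise $p_{v,x_v}$. Suppose $x$ violates $e$. For $v\in e$ we have $p_{v,-x_v}\le\sqrt{B_e}$. Every satisfying $\omega$ differs from $x$ at some $v\in e$, so

$$\sum_\omega p_{e,\omega}\le\sum_{v\in e}\big(p_{v,-x_v}+|r_{e,v,-x_v}|\big)\le10\sqrt{B_e}.$$

It follows that $s_v\le12\sqrt{B_e}$ for $v\in e$, and hence $u\le13\sqrt{B_e}$. At least a quarter of the equations are violated, and every $B_e$ is nonnegative. Thus $B(p)\ge0$.

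Now replace each monomial $p_dp_{d'}$ by $G_{dd'}$. Every product $s_vs_{v'}$ becomes $1$, so $u^2$ becomes $1$ and $(s_v-u)^2$ becomes $0$. The terms $p_{v,+}p_{v,-}$ and $r^2_{e,v,\epsilon}$ become $0$, as one sees by computing under $\nu_e$. Hence $B$ becomes $-1/676$.

The absolute values of the coefficients of $B$ sum to at most $5(16+1+2\cdot81)+1<900$. Take $W$ to be the symmetric matrix of $B$, normalised so that $|W|_1=1$. □

### 4.2 Diluting the base model

It is enough to prove the lower bound in (5) when $h\le h_0$, for an absolute constant $h_0<1$ of our choice. Increasing $n$ by one reduces $h$ by at most a factor of four. So if $h>h_0$, we can increase $n$ until $h_0/4\le h\le h_0$ and use monotonicity of the error. Note that $h\le h_0$ implies $km/n\le\sqrt{h_0}$.

**Lemma 4.3** (Many decisions). *If $m\ge m_0$ and $h\le h_0$, with $h_0$ sufficiently small, then $\varepsilon_{\mathrm{He}^2}\ge ch$.*

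*Proof.* Let $r=\min\{q-1,\lfloor n/n_0\rfloor\}$. Choose $r$ disjoint groups of $n_0$ units uniformly at random, and run an independent base model on each group. A unit in group $j$ reports $j$ if its base consequence is $1$. Every other unit reports $0$. The grouping is exchangeable and does not depend on the decisions, so this model $\mathbb P$ is causally contractible. It has at most $q$ consequences. Put

$$\delta=\frac{n_0}n,\qquad p=\ell^2r\,\frac{n_0(n_0-1)}{n(n-1)}\asymp\ell^2r\delta^2\asymp h .$$

We may assume $p\le1$. In a two-block design, let $E$ be the event that some nonzero consequence appears in both blocks. In a four-block design, let $E_2$ be the event that $E$ occurs in both pairs.

*Collisions under $\mathbb P$.* Consider pairs of units with one unit from each block. Let $X$ count the pairs lying in a common group, and let $X_1\le X$ count those reporting the same nonzero consequence. Then $\mathbb EX_1=pG_{dd'}$. Separating overlapping from disjoint pairs gives

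$$\mathbb EX(X-1)\le C(\ell^3r\delta^3+\ell^4r^2\delta^4)\le Cp^{3/2}.$$

Since $E=\{X_1>0\}$, and by a union bound for $E_2$,

$$\mathbb P_{dd'}(E)=pG_{dd'}+O(p^{3/2}),\qquad \mathbb P_{dd'}(E)\le p,\qquad \mathbb P_d(E_2)\le Cp^2,\tag{7}$$

where subscripts name the design.

*Collisions under a response function.* Fix $K$. Let $c_{dd'}$ be the probability of $E$ under $K$. Let $\pi_d\in[0,1]^r$ list the probabilities that each nonzero consequence appears in a block with decision $d$. Put $\tilde\pi_d=\pi_d\mathbf 1[\|\pi_d\|\le1]$. We claim that

$$|c_{dd'}-\langle\tilde\pi_d,\tilde\pi_{d'}\rangle|\le4(c_{dd}^2+c_{d'd'}^2).$$

If both norms are at most $1$, Lemma 2.6 bounds the left side by $\|\pi_d\|^2\|\pi_{d'}\|^2\le4c_{dd}c_{d'd'}$. If $\|\pi_d\|>1$, then $c_{dd}\ge1/2$ while the left side is at most $1$, and likewise for $d'$. This proves the claim.

Lemma 4.2, applied to each coordinate, gives $\sum W_{dd'}\langle\tilde\pi_d,\tilde\pi_{d'}\rangle\ge0$. Integrating over $K$, every response mixture $\mathbb Q$ satisfies

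$$\sum_{d,d'}W_{dd'}\,\mathbb Q_{dd'}(E)\ge-8\max_d\mathbb Q_d(E_2).\tag{8}$$

If $\ell=1$, then $c_{dd'}=\langle\pi_d,\pi_{d'}\rangle$ exactly. In that case (8) holds with right side $0$, and no four-block design is needed.

*Comparison.* Suppose $\mathrm{He}^2\le\eta p$ in all these designs, where $\eta\le1$. By (2) and (7),

$$|\mathbb Q_{dd'}(E)-\mathbb P_{dd'}(E)|\le3\sqrt\eta\,p,\qquad \mathbb Q_d(E_2)\le Cp^2+2\eta p .$$

Substituting in (8) and dividing by $p$ gives $10^{-6}\le C\sqrt p+3\sqrt\eta+16\eta$. This is false when $h_0$ and $\eta$ are small absolute constants. □

### 4.3 Few decisions

When $m<m_0$, replacing $m$ by $1$ changes $h$ by at most a factor $m_0^2$. The next lemma therefore completes the proof of (5).

**Lemma 4.4** (One decision). *If $m=1$ and $h<1$, then $\varepsilon_{\mathrm{He}^2}\ge ch$.*

*Proof.* Let $r=\min\{q-1,n\}$ and $p=k^2r/n^2\in[h/2,h]$. Let the consequences be a uniformly random arrangement of the symbols $1,\dots,r$ and $n-r$ zeros. Suppose some mixture has $\mathrm{He}^2\le\eta p$ on $k$ units.

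For a response function $K$, put $x=k^2\sum_{j=1}^rK(j)^2$. Symbol $j$ appears in a block with probability at least $\frac12\min\{1,\ell K(j)\}$. By Lemma 2.6, the collision event $E$ has $K$-probability at least $c\min\{1,x\}$. As $\mathbb P(E)=0$, (2) yields

$$\int\min\{1,x\}\,d\mu\le C\eta p.\tag{9}$$

Let $Z$ count the nonzero consequences among the $k$ units. Put $z=kr/n$ and $\bar z=\min\{1,z\}$. Under $\mathbb P$, the variable $Z$ is hypergeometric with mean $z$, so (3) gives $\mathbb P(Z>z/2)\ge\bar z/8$.

Under $K$ the mean of $Z$ is at most $\sqrt{rx}=z\sqrt{x/p}$. Since $Z$ is an integer, Markov's inequality gives

$$\Pr\nolimits_K(Z>z/2)\le2\bar z\sqrt{\min\{1,x\}/p}.$$

For $x>1$ this bound is trivial, because $\bar z\ge\sqrt p$. By (9) and Jensen's inequality, $\mathbb Q(Z>z/2)\le C\sqrt\eta\,\bar z\le\bar z/32$ for small $\eta$. Now (2) gives $\mathrm{He}^2\ge\bar z/32\ge p/32$, a contradiction when $\eta<1/32$. □

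## 5 Lower bounds from weak correlations

Section 4 produces a large relative error on a rare event. For total variation we can do better by producing a small error on a likely event. We use signs of Gaussian variables. Their covariance is built from a matrix that is far from positive semidefinite, although no $n$ units can expose this.

### 5.1 Covariance pairs

**Definition 5.1** (Covariance pair). For $\sigma\ge1$ and $0<\gamma\le1$, a *$(\sigma,\gamma)$-pair* on $D$ consists of symmetric matrices $\Gamma,W$ such that

$$v^\top\Gamma v\ge-\|v\|_1^2\ \text{ for all }v,\qquad|\Gamma_{dd'}|\le\sigma,$$

$$W\succeq0,\qquad|W|_1=1,\qquad\langle W,\Gamma\rangle\le-\gamma\sigma .$$

**Lemma 5.2** (Existence of covariance pairs). *For every $m\ge1$ there is a $(\sigma,\gamma)$-pair on at most $m$ decisions with $\sigma\ge cm/\log^8(2m)$ and $\gamma\ge c/\log^2(2m)$.*

*Proof.* See the Appendix. □

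**Theorem 5.3** (Error from a covariance pair). *If there is a $(\sigma,\gamma)$-pair on at most $m$ decisions, then*

$$\varepsilon_{\mathrm{TV}}(n,k,m,q)\ge c\gamma^2\min\left\{\gamma^2,\frac{\sigma k\min\{k,\sqrt q\}}n\right\}.$$

These two statements give $\varepsilon_{\mathrm{TV}}\ge ct/\log^{12}(2m)$, which completes Theorem 3.1. The rest of this section proves Theorem 5.3.

### 5.2 The model and its statistics

Let $c_1\le1/8$ be a small absolute constant, to be chosen last. Put

$$r=\min\{\lfloor q/2\rfloor,\ell^2\},\qquad\tau=\min\Big\{c_1\gamma^2,\frac{\sigma\ell\sqrt r}{4n}\Big\},\qquad\beta=\frac{\tau\sqrt r}{\sigma\ell}.$$

Then $\beta\le1/8$ and $\beta\le r/(4n)$.

Give the $n$ units independent uniform labels $J_i\in[r]$. Let $n_j$ count the units with label $j$, and put $\beta_j=\beta/(1+\beta n_j)$. Given the labels and decisions, draw a centred Gaussian vector $(\mathsf Z_i)$ with

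$$\mathrm{Cov}(\mathsf Z_i,\mathsf Z_{i'})=\mathbf 1[i=i']+\mathbf 1[J_i=J_{i'}]\,\beta_{J_i}\Gamma_{d_id_{i'}}.$$

This is a valid covariance. For a vector $x$ supported on the units with label $j$, its quadratic form is at least

$$\|x\|^2-\beta_j\|x\|_1^2\ge(1-\beta_jn_j)\|x\|^2 .$$

Set $\mathsf Y_i=(J_i,\operatorname{sgn}\mathsf Z_i)$, which takes $2r\le q$ values. The construction is symmetric in the units, and the law of any subcollection involves only its own decisions. Thus the model $\mathbb P$ is causally contractible.

In a block, let $N_j$ count the units with label $j$, and let $A=\{j:N_j>0\}$. For $j\in A$, let $u_j$ be the majority of their signs, discarding the last unit if $N_j$ is even. For $j\notin A$, put $u_j=0$. Primes denote the second block of a pair. Define

$$S=\sum_ju_ju_j',\qquad\eta=\frac\gamma4,\qquad z_0=\frac{\eta^2}{16},\qquad\nu=\min\Big\{r,\frac{\ell^2}r\Big\},\qquad\lambda^2=\frac{z_0}{32\nu}.$$

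We have $\nu\ge1$ and $\sum_j\mathbb P(j\in A)^2\le\nu$. In a four-block design, subscripts $1,2$ on a statistic refer to the two pairs. We take $\operatorname{sgn}0=0$.

**Lemma 5.4** (Statistics under $\mathbb P$). *There is a number $\theta\ge c\gamma\tau/\sigma$ such that, in every two-block design,*

$$\mathbb E\sin(\lambda S)=\theta\,\Gamma_{dd'}+O(\tau^2).$$

*In every four-block design, $\mathbb E[\operatorname{sgn}S_1\operatorname{sgn}S_2]=O(\tau^2)$.*

*Proof.* Condition on the labels. Let $M_j$ count the units with label $j$ in all blocks of the design. Put $\rho_j=\beta\sigma M_j$ and $R=\sum_j\rho_j^2\mathbf 1[M_j\ge2]$. Since $M^2\mathbf 1[M\ge2]\le2M(M-1)$,

$$\mathbb ER\le2\beta^2\sigma^2r(4\ell/r)^2=32\tau^2.\tag{10}$$

*One label.* On the design's units with label $j$, the covariance differs from the identity only on the span of the block indicators. Take the normalised nonzero indicators as a basis of this span, with coordinates $\xi$. In this basis the difference is a matrix $\Sigma$ of order at most four. Its entry for two blocks with decisions $d,d'$ is $\beta_j\Gamma_{dd'}\sqrt{N_jN_j'}$, and $\|\Sigma\|\le\rho_j$.

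The likelihood ratio with respect to independent standard Gaussians is

$$1+\tfrac12(\xi^\top\Sigma\xi-\operatorname{tr}\Sigma)+O(\rho_j^2)\quad\text{in }L^1 .$$

For $\rho_j\le1/2$ this is Taylor's theorem for a Gaussian density in dimension at most four. For larger $\rho_j$ it is trivial.

Under standard Gaussians the majorities of different blocks are independent and centred. Consequently

$$\alpha_j:=\mathbb E[u_ju_j'\mid J]=\beta_j\Gamma_{dd'}\,g(N_j)g(N_j')+O(\rho_j^2),\tag{11}$$

and a product of four majorities has conditional mean $O(\rho_j^2)$. Here $g(N)$ is the expectation of the majority times the sum of $N$ standard Gaussians, with $g(0)=0$. For $N\ge1$, $g(N)$ equals $\sqrt{2/\pi}$ times the mean absolute value of a sum of $N$ or $N-1$ fair signs, whichever number is odd. Thus $c\sqrt N\le g(N)\le\sqrt N$. As $|\alpha_j|\le1$, we also have $\alpha_j=O(\rho_j)$.

*Two blocks.* The signs $\zeta_j=u_ju_j'$, for $j\in A\cap A'$, have conditional density $\prod_j(1+\alpha_j\zeta_j)$ with respect to fair signs. If $R\le1$, the terms of degree at least two have squared $L^2$ norm

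$$\prod_j(1+\alpha_j^2)-1-\sum_j\alpha_j^2=O(R^2).$$

Write $I_j=|(A\cap A')\setminus\{j\}|$. Under fair signs, $\sin(\lambda S)$ has mean zero and $\zeta_j\sin(\lambda S)$ has mean $\sin\lambda\cos^{I_j}\lambda$. Hence

$$\mathbb E[\sin(\lambda S)\mid J]=\sin\lambda\sum_{j\in A\cap A'}\alpha_j\cos^{I_j}\lambda+O(R).$$

This also holds for $R>1$, since Bessel's inequality bounds the main term by $O(\sqrt R)$. By (10) and (11), the first claim holds with

$$\theta=\sin\lambda\sum_j\mathbb E\big[\beta_j\,g(N_j)g(N_j')\cos^{I_j}\lambda\big],$$

which does not depend on the decisions.

*Four blocks.* Let $\zeta_j,\bar\zeta_j$ be the signs from the two pairs. Their density is

$$\prod_j(1+\alpha_j\zeta_j+\bar\alpha_j\bar\zeta_j+\kappa_j\zeta_j\bar\zeta_j),$$

with absent signs omitted and $\kappa_j=O(\rho_j^2)$. The terms of degree at least two again have $L^2$ norm $O(R)$ when $R\le1$. The statistic $\operatorname{sgn}S_1\operatorname{sgn}S_2$ is orthogonal to all terms of degree zero or one. Its conditional mean is therefore $O(R)$, which is trivial for $R>1$. Apply (10).

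*The size of $\theta$.* We have $\beta_j\cos^{I_j}\lambda\ge\beta(1-\beta n_j-\lambda^2I_j/2)$. For $N\sim\mathrm{Bin}(\ell,1/r)$, log-convexity of moments gives

$$\frac{\mathbb EN^{3/2}}{\mathbb EN^{1/2}}\le\frac{\mathbb EN^2}{\mathbb EN}\le1+\frac\ell r,\qquad (\mathbb E\sqrt N)^2\ge\frac{(\mathbb EN)^3}{\mathbb EN^2}\ge\frac{\ell^2}{r(r+\ell)}.$$

Weight the law of the labels by $\sqrt{N_jN'_j}$. By the first inequality, the weighted mean of $n_j$ is at most $2+n/r$. By (4), that of $I_j$ is at most $\nu$. Since $\beta(2+n/r)\le1/2$ and $\lambda^2\nu/2\le1/4$,

$$\theta\ge c\lambda\beta\,\frac{\ell^2}{r+\ell}\ge c\lambda\beta\ell\sqrt{\nu/r}\ge c\gamma\tau/\sigma.\qquad\square$$

### 5.3 Comparison with response mixtures

Fix a response function $K$. For a block with decision $d$, define

$$a_d=(\mathbb E_Ku_j)_j,\qquad\pi_d=(\Pr\nolimits_K(j\in A))_j,\qquad x_d=\lambda\|a_d\|^2,\qquad z_d=\lambda^2\|\pi_d\|^2.$$

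Call $d$ *good* if $x_d\le\eta$ and $z_d\le z_0$, and *bad* otherwise. Let $F_{dd'}$ be the $K$-expectation of $\sin(\lambda S)$ in the design $(d,d')$. Put $w_d=\sum_{d'}|W_{dd'}|$, so that $\sum_dw_d=1$.

**Lemma 5.5** (An inequality for response functions). *Every $K$ satisfies*

$$\sum_{d,d'}W_{dd'}F_{dd'}+2\eta\sum_dw_dF_{dd}\ge-4\sum_dw_d\mathbf 1[d\text{ is bad}].\tag{12}$$

*If $\ell=1$, the left side is nonnegative.*

*Proof.* If $\ell=1$, then $r=1$ and $F_{dd'}=a_da_{d'}\sin\lambda$. The last claim follows from $W\succeq0$.

In general, given the counts, the $u_j$ are independent with means $b_j(N_j)$. Each $b_j$ has constant sign, and $|b_j|$ is nondecreasing. This is Condorcet's observation: for signs that are positive with probability $p$, passing from $2s-1$ to $2s+1$ votes changes the mean of the majority by $2\binom{2s-1}s(p(1-p))^s(2p-1)$. Thus (4) applies to the functions $|b_j|$, and $\mathbb E|b_j(N_j)|=|a_{d,j}|$.

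Expand

$$F_{dd'}=\operatorname{Im}\ \mathbb E\prod_{j\in A\cap A'}(\cos\lambda+\mathrm i\,b_jb_j'\sin\lambda),$$

and put $y=\lambda\sum_j|a_{d,j}a_{d',j}|\le\sqrt{x_dx_{d'}}$. By (4), the terms of degree at least three contribute at most $\sinh y-y$ in absolute value. In the linear terms, use $1-\cos^{I_j}\lambda\le\lambda^2I_j/2$ and (4) again. This gives

$$|F_{dd'}-\langle a_d,a_{d'}\rangle\sin\lambda|\le\tfrac12y\sqrt{z_dz_{d'}}+\sinh y-y .$$

If $d,d'$ are good, the right side is at most $\eta\sqrt{x_dx_{d'}}$. In particular $F_{dd}\ge x_d/2$ for good $d$.

Put $\tilde a_d=a_d\mathbf 1[d\text{ is good}]$. Since $|F_{dd'}|\le1$ and $\eta\le1/4$, in all cases

$$|F_{dd'}-\langle\tilde a_d,\tilde a_{d'}\rangle\sin\lambda|\le\eta(F_{dd}+F_{d'd'})+2\cdot\mathbf 1[d\text{ is bad}]+2\cdot\mathbf 1[d'\text{ is bad}].$$

Sum against $|W_{dd'}|$ and use $\sum W_{dd'}\langle\tilde a_d,\tilde a_{d'}\rangle\ge0$. □

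*Proof of Theorem 5.3.* Suppose $\mathbb Q^\mu$ is within total variation $\epsilon$ of $\mathbb P$ in all our designs. We first show that, if $\ell\ge2$, then for every $d$

$$\mu(d\text{ is bad})\le C(\epsilon+\tau^2).\tag{13}$$

Let $T=\min\{1,\lambda^2|A\cap A'|/z_0\}$. Its mean $T_*$ under $\mathbb P$ is at most $1/32$. If $z_d>z_0$, then $|A\cap A'|$ has $K$-mean $z_d/\lambda^2\ge1$ in the design $(d,d)$, and Lemma 2.6 gives $\mathbb E_KT\ge1/16$.

The four-block statistic $(T_1-T_*)(T_2-T_*)$ has mean zero under $\mathbb P$, because the labels are independent. Under $\mathbb Q^\mu$ its mean is $\int(\mathbb E_KT-T_*)^2d\mu$. Hence $\mu(z_d>z_0)\le C\epsilon$.

Next suppose $z_d\le z_0$ and $x_d>\eta$. In the design $(d,d)$ we have $\mathbb E_K\lambda S=x_d$. By (4), $|\mathbb E_Ku_ju_l|\le|a_{d,j}a_{d,l}|$ for $j\ne l$, so

$$\mathbb E_KS^2=\sum_{j,l}(\mathbb E_Ku_ju_l)^2\le\|\pi_d\|^2+\|a_d\|^4 .$$

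Thus $\mathrm{Var}_K(\lambda S)\le\eta^2/16$, and Chebyshev's inequality gives $\mathbb E_K\operatorname{sgn}S\ge7/8$. On the other hand, Lemma 5.4 gives $\int(\mathbb E_K\operatorname{sgn}S)^2d\mu\le2\epsilon+C\tau^2$. This proves (13).

Now integrate (12) over $\mu$, using (13) if $\ell\ge2$ and the last claim of Lemma 5.5 if $\ell=1$. Replace expectations under $\mathbb Q^\mu$ by those under $\mathbb P$, at a cost of $O(\epsilon)$. By Lemma 5.4,

$$-C(\epsilon+\tau^2)\le\theta\Big(\langle W,\Gamma\rangle+2\eta\sum_dw_d\Gamma_{dd}\Big)\le-\frac{\gamma\sigma\theta}2\le-c\gamma^2\tau .$$

None of these constants depends on $c_1$. As $\tau\le c_1\gamma^2$, a small enough $c_1$ gives $\epsilon\ge c\gamma^2\tau$. Finally, $\ell\sqrt r\ge ck\min\{k,\sqrt q\}$. □

## Appendix: Existence of covariance pairs

The conditions in Definition 5.1 are related to the dual form of a matrix problem of Balan and Jiang (2024). Bandeira, Mixon and Steinerberger (2024) gave a dense random construction for that problem. We need $\gamma$ to be large, and for this we make $W$ sparse by recording the intermediate values of a fast transform. That device comes from the Feynman–Kitaev construction (Kitaev, Shen and Vyalyi, 2002). Apart from $m,\sigma,\gamma,\Gamma$ and $W$, the notation here is local.

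We use two published estimates. Write $P_S$ for the projection onto the coordinates in $S$.

* Let $\mathcal H$ be the orthogonal Walsh–Hadamard matrix of order $M$, and let $\Lambda$ be diagonal with independent fair signs. Lemma 3.5 of Rudelson and Vershynin (2006), applied to the rows of $\sqrt M\mathcal H$, gives for $2\le s\le M$
$$\mathbb E\max_{|S|\le s}\|P_S\mathcal H\Lambda\mathcal HP_S\|\le C\sqrt{s/M}\,\log^2M.\tag{14}$$
* For orthogonal matrices $U_1,\dots,U_g$ of order $M$ and independent fair signs $\epsilon_i$, the matrix Rademacher bound (Tropp, 2012) gives
$$\Pr\Big(\Big\|\sum_i\epsilon_iU_i\Big\|\ge u\Big)\le2Me^{-u^2/(2g)}.\tag{15}$$

*Proof of Lemma 5.2.* For $m$ below any fixed constant, take one decision, $\Gamma=-1$, $W=1$ and $\sigma=\gamma=1$.

For large $m$, put $M=2^b$, $L=2b+1$ and $g=512b$. Choose $b$ maximal subject to $m':=g(L+1)M\le m$. Then $b\asymp\log m$ and $M\asymp m/b^2$.

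*Step 1: the random maps.* By (14), we can fix an orthogonal matrix $U=\mathcal H\Lambda\mathcal H$ and an integer $s\asymp M/b^4$ such that

$$\|P_{S'}UP_S\|\le1/8\qquad\text{whenever }|S|,|S'|\le s.\tag{16}$$

The fast Walsh transform gives $U=T_L\cdots T_1$, where each $T_j$ is orthogonal and has at most two nonzero entries per row. Put $U_j=T_j\cdots T_1$ and $U_0=I$.

Take independent random diagonal sign matrices $\Lambda_i,\Lambda_i'$ for $i\le g$. For $w=(w_1,\dots,w_g)\in(\mathbb R^M)^g$, define

$$Aw=\sum_i\Lambda_iw_i,\qquad Bw=\sum_i\Lambda_i'Uw_i,\qquad\Pi=A^\top A+B^\top B .$$

Then $AA^\top=BB^\top=gI$. The matrix $BA^\top$ is a sum of $g$ independent orthogonal matrices, each with a symmetric law. By (15), $\|BA^\top\|\le g/16$ with probability tending to one. On that event

$$\|\Pi\|\le17g/16.\tag{17}$$

Define the $gM\times m'$ matrix $\Phi$ by $\Phi^\top w=(U_jw_i)_{i\le g,\,0\le j\le L}$. Its columns will index the decisions. Each column $\phi$ is a unit vector supported in one of the $g$ components, so $\|A\phi\|=\|B\phi\|=1$.

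*Step 2: a lower bound for $\Pi$.* Put $s_0=c_2s/b^2$, with $c_2$ a small absolute constant, and let

$$\Omega=\{w=\Phi v:\ \|w\|=1,\ \|v\|_1^2\le s_0\}.$$

We claim that, with probability tending to one,

$$w^\top\Pi w\ge1/2\qquad\text{for all }w\in\Omega.\tag{18}$$

Fix a unit vector $w$ and put $\omega_l=\sum_iw_{il}^2$. Let $S$ index the $s$ largest $\omega_l$, so that $\sum_{l\notin S}\omega_l^2\le1/s$. The variables $X_l=(Aw)_l^2$ are independent and nonnegative, with $\mathbb EX_l=\omega_l$ and $\mathbb EX_l^2\le3\omega_l^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the Chernoff bound

$$\Pr\Big(\sum_{l\notin S}X_l<\sum_{l\notin S}\omega_l-\frac1{16}\Big)\le e^{-s/1536}.$$

The same argument applies to $B$, with a set $S'$ chosen from the vectors $Uw_i$. Orthogonal projections satisfy $\|P+Q\|\le1+\|PQ\|$. So by (16), outside an event of probability $2e^{-s/1536}$,

$$w^\top\Pi w\ge2-\sum_i\big(\|P_Sw_i\|^2+\|P_{S'}Uw_i\|^2\big)-\frac18\ge\frac34 .$$

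To make this uniform we use Maurey's sampling argument. Every $w\in\Omega$ is a convex combination of $0$ and the vectors $\pm\sqrt{s_0}\,\phi$. Sampling $J$ terms independently shows that $w$ lies within $\sqrt{s_0/J}$ of an average of $J$ of these vectors. Take $J=\lceil800gs_0\rceil$. Then $\Omega$ contains a net of radius $1/(10\sqrt{2g})$ and size at most

$$(2m'+1)^J\le e^{Cc_2s}.$$

For small $c_2$, a union bound gives $w^\top\Pi w\ge3/4$ throughout the net. The function $\sqrt{w^\top\Pi w}$ is $\sqrt{2g}$-Lipschitz, and $\sqrt{3/4}-1/10>\sqrt{1/2}$. This proves (18). Fix signs for which both (17) and (18) hold.

*Step 3: the matrix $\Gamma$.* Put

$$\Gamma=s_0\,\Phi^\top(\Pi-\tfrac12I)\Phi,\qquad\sigma=3s_0\asymp m/\log^8m .$$

The entries of $\Gamma$ are bounded in absolute value by $\sigma$, and $\sigma\ge1$ for large $m$. Let $w=\Phi v$. If $\|v\|_1^2\le s_0\|w\|^2$, then $v^\top\Gamma v\ge0$ by (18). Otherwise $v^\top\Gamma v\ge-s_0\|w\|^2/2\ge-\|v\|_1^2$.

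*Step 4: the matrix $W$.* For $y=(y_{i,j})\in\mathbb R^{m'}$, write $w=(y_{i,0})_i$ and

$$\tilde By=\sum_i\Lambda_i'y_{i,L},\qquad\mathcal E(y)=\sum_{i=1}^g\sum_{j=1}^L\|y_{i,j}-T_jy_{i,j-1}\|^2 .$$

Let $W_1$ be the symmetric matrix of the quadratic form

$$\tfrac98g\|w\|^2-\|Aw\|^2-\|\tilde By\|^2+17gL\,\mathcal E(y).$$

Telescoping and the Cauchy–Schwarz inequality give $\|\tilde By-Bw\|^2\le gL\,\mathcal E(y)$. Hence

$$\|\tilde By\|^2\le\tfrac{17}{16}\|Bw\|^2+17gL\,\mathcal E(y)\le\|Bw\|^2+\tfrac g{16}\|w\|^2+17gL\,\mathcal E(y).$$

With (17), this shows $W_1\succeq0$. Counting coefficients gives $|W_1|_1\le Cg^2L^2M$.

For $y=\Phi^\top w$ we have $\mathcal E(y)=0$ and $\tilde By=Bw$. Thus $\Phi W_1\Phi^\top=\frac98gI-\Pi$. Also $\operatorname{tr}I=gM$, $\operatorname{tr}\Pi=2gM$ and $\operatorname{tr}\Pi^2\ge2g^2M$. Therefore

$$\langle W_1,\Gamma\rangle=s_0\operatorname{tr}\big[(\tfrac98gI-\Pi)(\Pi-\tfrac12I)\big]\le s_0\big(-\tfrac5{16}g^2+g\big)M\le-\tfrac14s_0g^2M .$$

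The matrix $W=W_1/|W_1|_1$ satisfies $\langle W,\Gamma\rangle\le-c\sigma/L^2$, as required. □
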